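# On the instability of reciprocals of restricted Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear exponential family, changing the sign of the parameter inverts all probability ratios and leaves the degree of instability unchanged. The visible distribution of a restricted Boltzmann machine (RBM) lacks this symmetry. We ask how unstable a second RBM must be to approximate the reciprocal of a stable one, and we determine the worst-case order. If an RBM on $N$ visible variables has $O(N)$ hidden variables and a joint log-ratio of extremal probabilities $O(N)$, then its reciprocal is matched, to within $\epsilon N$ in every log-probability, by an RBM whose joint log-ratio is $O(N\log N\log\log N)$. For the RBM with normalized Hadamard weights this order is necessary, however many hidden variables are used. Stable RBMs are therefore not closed under reciprocals. The same order is the threshold at which RBMs begin to outperform the uniform model on an explicit data distribution of low entropy.

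*Keywords:* Instability, Parameter sign reversal, Restricted Boltzmann machines, Walsh–Hadamard transform

## 1. Introduction

Kaplan, Nordman and Vardeman (2016), extending Schweinberger (2011), measure the instability of a positive distribution on a finite product space by its log-ratio of extremal probabilities (LREP). A sequence of models is S-stable when the LREP per variable is bounded, and S-unstable when it diverges. Their results on reversed modes and on likelihoods use a condition called parameter sign reversal (PSR), which says that $P_{-\theta}$ is proportional to $1/P_\theta$. Under PSR, every stable model has an equally stable reciprocal in the same family.

Their examples of PSR include both the joint and the visible distribution of an RBM. The condition holds for the former but, outside independence models, fails for the latter (Section 3.1). The reciprocal of a visible distribution still exists, and it has the same LREP as the original. This leads to our question: *is the reciprocal of a stable RBM again, approximately, a stable RBM, and if not, how much instability does it require?* We show that it need not be, and that the worst-case inflation of the joint LREP has exact order $\log N\log\log N$.

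The closest earlier work concerns representation at polynomial cost. Martens et al. (2013) represented all symmetric functions with RBMs, by adding a quadratic to gain convexity and then cancelling it. They also proved an exponential lower bound for the inner product modulo two, under a bound on the weights. Gu, Huang and Yang (2019) related RBMs of polynomial size and weight to depth-two threshold circuits. Reinhart and De les Coves (2026) characterized the efficient reach of small-weight RBMs through sums of ridge functions. These characterizations and lower-bound methods treat a function and its negative alike, so they do not separate a model from its reciprocal. To our knowledge, no such separation in terms of instability was known.

We borrow the convexification idea just mentioned and three other devices. Copies of a hidden unit with shifted biases appear in Nair and Hinton (2010). Isolating large coordinates by sampling at geometric rates comes from Indyk and Woodruff (2005). Hashing a Walsh spectrum to a random coset is used by Gopalan et al. (2011).

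Section 2 describes the models, Section 3 gives the main results, and Section 4 draws consequences for model fitting. Proofs appear in Appendix A.

## 2. Examples

### 2.1 Restricted Boltzmann Machines

An RBM $\theta$ has visible variables $x\in\{\pm1\}^N$, hidden variables $h\in\{\pm1\}^m$, a visible bias $b$, and affine forms $l_j(x)=c_j+w_j\cdot x$ for $1\le j\le m$. Its joint probabilities are proportional to $\exp[b\cdot x+\sum_jh_jl_j(x)]$. Writing $\operatorname{lc}=\log\cosh$, the visible distribution is
$$P_\theta(x)\propto e^{F_\theta(x)},\qquad F_\theta(x)=b\cdot x+\sum_{j=1}^m\operatorname{lc}(l_j(x)).$$
Let $L(\theta)$ be the LREP of the joint model, that is, the maximum minus the minimum of $b\cdot x+\sum_jh_jl_j(x)$. Put $\|\theta\|=\max_x\sum_j|l_j(x)|$. Varying $h$ with $x$ fixed, and averaging over $h$, give the first inequality in
$$2\max\{\|\theta\|,\|b\|_1\}\le L(\theta)\le 2\|\theta\|+2\|b\|_1.\tag{2.1}$$

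A sequence of RBMs is *jointly S-stable* if $L(\theta)/(N+m)$ is bounded. We call $S(\theta)=N+m+L(\theta)$ the *size* of $\theta$. Thus $S(\theta)=O(N)$ means joint S-stability with $m=O(N)$, which is the regime of Kaplan et al. (2016, Section 4.4).

### 2.2 The Hadamard Machine

Let $N=2^n$ and index the coordinates by $\mathbb F_2^n$. Put $\chi_j(i)=(-1)^{j\cdot i}$ and $\hat x_j=N^{-1/2}\sum_i\chi_j(i)x_i$. The *Hadamard machine* $\theta^H$ has $b=0$, $m=N$ and $l_j(x)=\hat x_j$. Since $\sum_j\hat x_j^2=N$, we have $L(\theta^H)\le2N$, so this sequence is jointly S-stable.

The Hadamard machine gives low probability to outcomes with a sparse transform. To generate such outcomes, choose independently and uniformly a subspace $V\subset\mathbb F_2^n$ of codimension $r$, a point $z\in\mathbb F_2^n$, and a sign $\sigma_A$ for each coset $A$ of $V$. Let $\mu_r$ be the law of
$$X_i=\chi_z(i)\,\sigma_{i+V},\qquad i\in\mathbb F_2^n.$$
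The transform $\hat X$ is supported on the $2^r$ points of $z+V^\perp$. Let $r_1<\dots<r_J$ be the integers in $[0.7n,0.9n]$, and set
$$\mu=\sum_{s=1}^Jp_s\mu_{r_s},\qquad p_s=\frac{2s}{J(J+1)}.$$
The support of $\mu$ has $e^{o(N)}$ points, and by Cauchy–Schwarz each of them satisfies
$$\|\hat x\|_1\le N^{0.95}.\tag{2.2}$$
We write $\nu$ for the uniform distribution on $\{\pm1\}^N$.

## 3. Main Results on Reciprocal Models

### 3.1 A Criterion for Reciprocity

**Definition 1.** The *defect* of two RBMs on the same visible variables is the LREP of the normalized product of their visible distributions:
$$\operatorname{def}(\theta,\theta')=\max_x\,(F_\theta+F_{\theta'})(x)-\min_x\,(F_\theta+F_{\theta'})(x).$$

Each log-probability of $P_{\theta'}$ lies within $\operatorname{def}(\theta,\theta')$ of the corresponding log-probability of the normalized reciprocal of $P_\theta$. Condition PSR says that $\operatorname{def}(\theta,-\theta)=0$. However, $F_\theta+F_{-\theta}=2\sum_j\operatorname{lc}(l_j)$, and if this is constant then $P_\theta$ is an independence model. In general, then, a reciprocal must be built from new hidden units.

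### 3.2 The Instability of Reciprocals

Write $\Lambda(t)=t\log t\log\log t$. Our first result limits the preference that any RBM can show for sparse transforms.

**Proposition 1.** *There is an absolute constant $C$ such that, for all large $N=2^n$ and every RBM $\theta$ with any number of hidden variables,*
$$E_\mu\log P_\theta(X)-E_\nu\log P_\theta(X)\le\frac{C\,L(\theta)}{\log N\,\log\log N}.$$

For the reciprocal of the Hadamard machine, the left side has order $N$. This gives the lower bound.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for all large $N=2^n$, every RBM $\theta'$ with $\operatorname{def}(\theta^H,\theta')\le N/10$ satisfies*
$$L(\theta')\ge c_0\Lambda(N).$$

No stable RBM requires a larger order.

**Theorem 2.** *For each $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. If $\theta$ has size $S\ge C_\epsilon$, then some RBM $\theta'$ with at most $C_\epsilon S\log S$ hidden variables satisfies*
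$$\operatorname{def}(\theta,\theta')\le\epsilon S,\qquad L(\theta')\le C_\epsilon\Lambda(S).$$

The two logarithms have different origins. A sparse transform can have any of about $\log N$ levels of sparsity, and a hidden unit responds efficiently to only a few of them. A unit must also remain almost inactive on typical outcomes, since that activity counts against it at all the sparser levels. This calls for a hidden bias of order $\log\log N$.

Joint S-stability divides the LREP by $N+m$, so the theorems also determine the width needed for a stable reciprocal.

**Corollary 1.** *Let $N$ run through the powers of two, and let $m_N$ be positive integers.*

*(i) Suppose $\liminf m_N/\Lambda(N)>0$. For every $\epsilon>0$ and every sequence $\theta_N$ of size $O(N)$, there is a jointly S-stable sequence $\theta'_N$, with $m_N$ hidden variables, such that $\operatorname{def}(\theta_N,\theta'_N)\le\epsilon N$ for large $N$.*

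*(ii) Suppose $\liminf m_N/\Lambda(N)=0$. Then no such sequence exists for $\theta_N=\theta^H$ and $\epsilon=1/10$. If $m_N/\Lambda(N)\to0$, every sequence with $m_N$ hidden variables and this accuracy is jointly S-unstable.*

**Remark 1.** Part (i) pads the machine of Theorem 2 with unconnected hidden variables, which the normalization by $N+m$ permits. Theorems 1 and 2 do not depend on that convention.

**Remark 2.** Theorem 1 extends to all large $N$, with $N/20$ in place of $N/10$. Place the Hadamard machine on $2^{\lfloor\log_2N\rfloor}$ of the visible variables. Fixing the other variables increases neither the defect nor $L(\theta')$.

## 4. Statistical Consequences

### 4.1 Implications for Maximum Likelihood Inference

Kaplan et al. (2016, Section 5.3) propose fitting RBMs within a stable region of the parameter space. For data from $\mu$, the effect of such a restriction can be described sharply.

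**Corollary 2.** *Let $N=2^n\to\infty$.*

*(i) If $L(\theta_N)=o(\Lambda(N))$, then $E_\mu\log P_{\theta_N}(X)\le-N\log2+o(N)$.*

*(ii) For each $\epsilon>0$ there are RBMs with $L(\theta_N)=O_\epsilon(\Lambda(N))$ such that, for large $N$, $P_{\theta_N}(x)\ge e^{-\epsilon N}$ throughout the support of $\mu$.*

Below the threshold $\Lambda(N)$, no RBM improves on the uniform model in expected log-likelihood per variable. At a sufficiently large multiple of the threshold, the Kullback–Leibler divergence from $\mu$ falls below $\epsilon N$.

### 4.2 Fitting Stable Models

Let $|\theta|_1$ be the sum of the absolute values of all parameters. Kaplan et al. (2016) give $|\theta|_1=O(N)$ as a sufficient condition for joint stability. Unlike joint stability itself, this condition survives passage to the reciprocal.

**Proposition 2.** *For $K\ge1$ and $\epsilon>0$ there is a constant $K'$ with the following property. If $m\le KN$ and $|\theta|_1\le KN$, then some RBM $\theta'$ with at most $K'N$ hidden variables has $|\theta'|_1\le K'N$ and $\operatorname{def}(\theta,\theta')\le\epsilon N$.*

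The obstruction in Theorem 1 therefore belongs to machines that are stable through cancellation among their weights. Indeed, $|\theta^H|_1=N^{3/2}$.

## 5. Concluding Remarks

Inverting a visible distribution preserves its own LREP, but it can multiply the LREP of the best joint RBM by order $\log N\log\log N$, and by no more for stable machines of linear width. These results are asymptotic, and we have not optimized the constants or their dependence on $\epsilon$. We do not know whether a second hidden layer removes the loss.

## Appendix A. Proofs of the results

Below, $C$ and the constants in $O(\cdot)$ are absolute unless a subscript is shown, and estimates are uniform in $x$. The variable $Z$ is standard normal.

### A.1 The lower bound

**Lemma A.1.** *If $g$ is 1-Lipschitz, $t$ is a real vector and the $\sigma_k$ are independent uniform signs, then*
$$\Big|Eg\Big(\sum_k\sigma_kt_k\Big)-Eg(\|t\|_2Z)\Big|\le C\|t\|_4.$$

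**Proof.** Convolving $g$ with a centered normal density of standard deviation $s$ changes it by at most $s$ and bounds its fourth derivative by $Cs^{-3}$. Now replace the signs one at a time by standard normal variables, as in Lindeberg's argument. Three moments agree, so the total error is at most $2s+Cs^{-3}\|t\|_4^4$. Take $s=\|t\|_4$. $\square$

**Lemma A.2.** *Let $J\ge3$, and let $q_s=2^sq_0\le1$ for $1\le s\le J$. Let $I_s$ be random index sets with $P(j\in I_s)=q_s$ and $P(j,j'\in I_s)\le q_s^2$ for $j\ne j'$. Given $a_j\ge0$, put $v=\sum_ja_j$ and $v_s=q_s^{-1}\sum_{j\in I_s}a_j$. For $y\in\mathbb R$ and $D(t)=E\operatorname{lc}(y+\sqrt tZ)$,*
$$\sum_sp_sED(v_s)-D(v)\le\frac{C(|y|+\sqrt v)}{J\log J}.\tag{A.1}$$

**Proof.** We may assume $v>0$. First consider any nondecreasing function $D$ that satisfies, for some $\gamma\in(0,1]$,

- (a) $D(t+u)\le D(t)+\sqrt u$ for $t,u\ge0$;
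- (b) $D(t)\le D(t_0)+D'(t_0)(t-t_0)+C(t-t_0)^2$ for $t\ge0$ and $t_0\in[v/2,v]$;
- (c) $D'\ge\gamma$ on $[v/2,v]$.

Fix $s$ and call $j$ *heavy* if $a_j>q_s$. Write $v_s=v'+v''$, where $v''$ collects the heavy terms, and let $\omega=\sum_{\rm heavy}a_j$. Then
$$Ev'=v-\omega,\qquad\operatorname{Var}v'\le\sum_{\rm not\ heavy}\frac{a_j^2}{q_s},\qquad E\sqrt{v''}\le\sum_{\rm heavy}a_j\sqrt{q_s/a_j}.$$
Monotonicity and (a) give $D(v_s)\le D(v'+\omega/2)+\sqrt{v''}$. Apply (b) at $t_0=v-\omega/2$, which is the mean of $v'+\omega/2$, and then (c). This yields
$$ED(v_s)-D(v)\le\sum_ja_j\Big[C\min\Big\{\frac{a_j}{q_s},\sqrt{\frac{q_s}{a_j}}\Big\}-\frac\gamma2\,\mathbb I(a_j>q_s)\Big].$$

An index $j$ is heavy exactly when $s\le k$, for some $k=k_j\in\{0,\dots,J\}$. The minimum in the bracket decays geometrically as $s$ moves away from $k$. Multiplying the bracket by $s$ and summing over $s$ therefore gives at most
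$$C(k+1)-\gamma k(k+1)/4\le C'\min\{J,1/\gamma\}.$$
Hence
$$\sum_sp_sED(v_s)-D(v)\le CvJ^{-2}\min\{J,1/\gamma\}.\tag{A.2}$$

Next take $D(t)=E|y+\sqrt tZ|$. By homogeneity assume $\max\{|y|,\sqrt v\}=1$. Property (a) is clear, and $D'(t)=(2\pi t)^{-1/2}e^{-y^2/(2t)}$, so (c) holds with $\gamma=e^{-1/v}/\sqrt{2\pi}$.

If $|y|=1$, then $D''$ is bounded, which gives (b). If $v=1$, then $D''$ is bounded on $[1/4,\infty)$, which gives (b) for $t\ge1/4$. For $t<1/4$, (b) follows from $D(t)\le D(t_0)$, $D'(t_0)\le1$ and $(t-t_0)^2\ge1/16$.

When $v\le2/\log J$, the right side of (A.2) is at most $C/(J\log J)$. Otherwise $e^{1/v}\le\sqrt J$, and it is at most $CJ^{-3/2}$. Thus (A.1) holds with $|\cdot|$ in place of $\operatorname{lc}$.

Finally, $\operatorname{lc}(t)=E|t+\zeta|-\log2$, where $\zeta$ has density $\frac12\operatorname{sech}^2$. Indeed, both sides have second derivative $\operatorname{sech}^2t$ and equal $|t|-\log2+o(1)$ at infinity. Averaging over $\zeta$ gives (A.1) with numerator $C(|y|+\sqrt v+1)$. This suffices if $\max\{|y|,\sqrt v\}\ge1$.

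In the remaining case, apply (A.2) directly to $D(t)=E\operatorname{lc}(y+\sqrt tZ)$. Here $D''$ is bounded, and $D'(t)=\frac12E\operatorname{sech}^2(y+\sqrt tZ)$ exceeds a positive absolute constant on $[0,1]$. The resulting bound $Cv/J^2$ implies (A.1). $\square$

**Proof of Proposition 1.** We show that every affine form $l(x)=c+w\cdot x$ satisfies
$$E_\mu\operatorname{lc}(l)-E_\nu\operatorname{lc}(l)\le\frac{C(|c|+\|w\|_2)}{J\log J}.\tag{A.3}$$
This implies the proposition. The term $b\cdot X$ has mean zero under both laws, and $J$ has order $\log N$. Moreover, $E_\nu|l|\ge\max\{|c|,\|w\|_2/\sqrt3\}$, by symmetry and the fourth-moment bound for sums of signs. By (2.1), the sum of $|c_j|+\|w_j\|_2$ over all hidden units is thus at most $CL(\theta)$.

Let $B=\{i:|w_i|>N^{-0.1}\|w\|_2\}$, so that $|B|\le N^{0.2}$. Obtain $w'$ from $w$ by setting the coordinates in $B$ to zero. Put $v=\|w'\|_2^2$ and $y=c+\sum_{i\in B}w_i\varepsilon_i$, where the $\varepsilon_i$ are independent uniform signs. Let $D_y$ be the function in Lemma A.2. Since $\|w'\|_4\le N^{-0.05}\|w\|_2$, Lemma A.1 gives
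$$E_\nu\operatorname{lc}(l)=ED_y(v)+O(N^{-0.05}\|w\|_2).\tag{A.4}$$

Now fix $r=r_s$, so that $2^r\ge N^{0.7}$. A given nonzero vector lies in $V$ with probability at most $2^{-r}$. Two given linearly independent vectors both lie in $V$ with probability at most $2^{-2r}$. Under $\mu_r$,
$$l(X)=c+\sum_{i\in B}w_i\chi_z(i)\sigma_{i+V}+\sum_A\sigma_At_A,\qquad t_A=\sum_{i\in A}\chi_z(i)w'_i.$$
We make the two sums independent by two modifications.

- In the second sum, use fresh signs for the cosets that meet $B$. For $i\in B$, averaging over $z$ and $V$ gives $Et_{i+V}^2\le2^{-r}\|w\|_2^2$. The expected absolute change is at most $2|B|2^{-r/2}\|w\|_2$.
- If two points of $B$ share a coset, use fresh independent signs in the first sum. This event has probability at most $|B|^22^{-r}$, so the expected absolute change is at most $2|B|^{5/2}2^{-r}\|w\|_2$.

Both changes are $O(N^{-0.15}\|w\|_2)$. After them, $c$ plus the first sum has the law of $y$, and it is independent of $V$, $z$ and the signs in the second sum.

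Expand $E\|t\|_4^4$ and average over $z$. Only quadruples with $i_1+i_2+i_3+i_4=0$ remain, each weighted by the probability that its points share a coset. Such a quadruple has all entries equal, consists of two distinct pairs, or has four distinct entries. Also,
$$\sum_{i_1+\dots+i_4=0}|w'_{i_1}w'_{i_2}w'_{i_3}w'_{i_4}|=\sum_k\Big(\sum_i|w'_iw'_{i+k}|\Big)^2\le N\|w\|_2^4.$$
The three cases therefore give
$$E\|t\|_4^4\le(N^{-0.2}+3\cdot2^{-r}+N2^{-2r})\|w\|_2^4\le CN^{-0.2}\|w\|_2^4.$$
Applying Lemma A.1 conditionally on $(y,V,z)$, we obtain
$$E_{\mu_r}\operatorname{lc}(l)=ED_y(\|t\|_2^2)+O(N^{-0.05}\|w\|_2).\tag{A.5}$$

The identity $\mathbb I(k\in V)=2^{-r}\sum_{j\in V^\perp}\chi_j(k)$ shows that
$$\|t\|_2^2=\frac N{2^r}\sum_{j\in z+V^\perp}(\widehat{w'}_j)^2.$$
The set $z+V^\perp$ contains a given point with probability $q_s=2^r/N$. It contains two given points with probability $q_s(2^r-1)/(N-1)\le q_s^2$. So Lemma A.2 applies, conditionally on $y$, with $a_j=(\widehat{w'}_j)^2$. Combining it with (A.4), (A.5) and $E|y|\le|c|+\|w\|_2$ proves (A.3). $\square$

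**Proof of Theorem 1.** Under $\nu$ we have $E|\hat X_j|\ge1/\sqrt3$. Jensen's inequality gives $E_\nu F_{\theta^H}\ge N\operatorname{lc}(1/\sqrt3)>0.15N$, while (2.2) gives $E_\mu F_{\theta^H}\le N^{0.95}$. Hence, for large $N$,
$$E_\mu F_{\theta'}-E_\nu F_{\theta'}\ge0.15N-N^{0.95}-\operatorname{def}(\theta^H,\theta')\ge N/25.$$
Now apply Proposition 1. $\square$

### A.2 The upper bound

We use two published results.

*Grothendieck factorization* (Pisier, 2012, Theorem 2.1, with real constant less than 2). Let $A$ be a real matrix and $\Gamma=\max\{\|Ay\|_1:\|y\|_\infty\le1\}$. There are nonnegative numbers $d_j$ and $e_i$, each family summing to at most $2\Gamma$, such that for all real vectors $y,z$,
$$|z^TAy|\le\Big(\sum_jd_jz_j^2\Big)^{1/2}\Big(\sum_ie_iy_i^2\Big)^{1/2}.\tag{A.6}$$

*Symmetrization and contraction* (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For finitely many independent, bounded, symmetric random vectors $\xi_k$, a bounded set $\mathcal Z$, and a 1-Lipschitz function $\phi$,
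$$E\sup_{z\in\mathcal Z}\Big|\sum_k[\phi(\xi_k\cdot z)-E\phi(\xi_k\cdot z)]\Big|\le4E\sup_{z\in\mathcal Z}\Big|\sum_k\xi_k\cdot z\Big|.\tag{A.7}$$

The first lemma completes a hidden unit to a truncated quadratic. The second supplies the missing tails of that quadratic.

**Lemma A.3.** *Let $\tau>0$ and $T_0=(k_0+\frac12)\tau$, with $k_0$ a positive integer. Up to an additive constant independent of $u$,*
$$\sum_{|k|\le k_0}\operatorname{lc}(u+k\tau)=\frac{u^2-(|u|-T_0)_+^2}{\tau}+O\Big(\tau+\frac{e^{-T_0}+\mathbb I(|u|>T_0/2)}{\tau}\Big).$$

**Proof.** By the midpoint rule, the sum differs from $\tau^{-1}\int_{-T_0}^{T_0}\operatorname{lc}(u+t)\,dt$ by at most $(\tau/8)\int\operatorname{lc}''=\tau/4$. Write $\operatorname{lc}(t)=|t|-\log2+g(t)$, where $0\le g(t)\le e^{-2|t|}$. The first term integrates to $T_0^2+u^2-(|u|-T_0)_+^2$. The integral of $g(u+\cdot)$ differs from $\int_{\mathbb R}g$ by at most 1, and by at most $e^{-T_0}$ when $|u|\le T_0/2$. $\square$

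**Lemma A.4.** *Let $\delta\le1/4$ be the reciprocal of a positive integer, and let $M\ge N$ be a sufficiently large integer in terms of $\delta$. Suppose that $(\log M)^{1/3}\le T_0\le2(\log M)^{1/3}$, and that affine forms $l_1,\dots,l_M$ satisfy $\sum_jl_j^2\le M$ on $\{\pm1\}^N$. Then there is an RBM $\vartheta$ with no visible bias and $O_\delta(M\log M)$ hidden variables such that $\|\vartheta\|=O_\delta(\Lambda(M))$ and*
$$F_\vartheta=\sum_j(|l_j|-T_0)_+^2+\mathrm{const}+O(\delta M).$$

**Proof.** Put $\kappa=16\log\log M$, and let $T$ range over the numbers $T_0(1+\delta)^i\le\sqrt M$ with integer $i\ge0$. We use the geometric sums
$$\delta\sum_{T\le X}T\le2X,\qquad\delta\sum_{T\le X}T^2\le2X^2.\tag{A.8}$$

For each $T$, draw $16M/\delta$ independent vectors $\xi\in\{0,\pm1\}^M$. Their entries are independent and symmetric, and each is nonzero with probability $\pi_T=\delta^2T^2/(8\kappa M)$. Each draw defines an affine form
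$$Y(x)=\sum_j\xi_ja_j,\qquad a_j=\kappa\,l_j(x)/T.$$
Write $\sum^*$ for summation over all the draws, whose number is $K=O_\delta(M\log M)$. For fixed $x$, every partial sum of $Y$ is centered, with variance at most
$$\pi_T\sum_ja_j^2\le\delta^2\kappa/8.\tag{A.9}$$
Call $j$ *large* if $|a_j|>\delta/2$. Write $Y=Y'+Y''$, where $Y'$ contains the large terms. This decomposition depends on $x$ and $T$.

For $\rho\in\{1,1/8\}$, define
$$\phi_\rho(y)=\log(1+e^{y-\rho\kappa})+\log(1+e^{-y-\rho\kappa}).$$
This function is even, convex and 1-Lipschitz. It satisfies $|\phi_\rho'(y)|\le e^{|y|-\rho\kappa}$ and $0\le\phi_\rho(y)-(|y|-\rho\kappa)_+\le2$. Up to a constant,
$$\phi_1(Y)=\operatorname{lc}\Big(\frac{Y-\kappa}2\Big)+\operatorname{lc}\Big(\frac{Y+\kappa}2\Big).$$
Let $\vartheta$ have these two hidden units for each draw, so that $F_\vartheta=\sum^*\phi_1(Y)+\mathrm{const}$. We show that $\vartheta$ has the required properties with probability tending to one.

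*Step 1: the mean of the large part.* Put $\partial_a(y)=\frac12[\phi_\rho(y+a)+\phi_\rho(y-a)]-\phi_\rho(y)$. Then
$$\big|\partial_a(y)-(|a|-\rho\kappa)_+\big|\le(2|y|+2)\,\mathbb I(|a|\ge\tfrac{\rho\kappa}4)+|a|\big[\mathbb I(|y|\ge\tfrac{\rho\kappa}4)+e^{-\rho\kappa/2}\big].\tag{A.10}$$
For $|a|\ge\rho\kappa/4$, this holds because $\partial_a$ is 2-Lipschitz and $\partial_a(0)=\phi_\rho(a)-\phi_\rho(0)$. For smaller $|a|$, it follows from $0\le\partial_a(y)\le|a|\sup_{|t-y|\le|a|}|\phi_\rho'(t)|$.

Add the terms of $Y'$ one at a time. Term $j$ increases the mean of $\phi_\rho$ by $\pi_TE\partial_{a_j}(y)$, where $y$ is the preceding partial sum. By (A.9) and Chebyshev's inequality, the mean of the right side of (A.10) is at most
$$C\sqrt\kappa\,\mathbb I(T\le32|l_j|)+C\delta^2|l_j|/T.$$
Here we used $e^{-\rho\kappa/2}\le1/\log M\le\delta^2/\kappa$ for large $M$.

Multiply by $(16M/\delta)\pi_T=2\delta T^2/\kappa$, and sum over the scales at which $j$ is large, namely $T<2\kappa|l_j|/\delta$. By (A.8), the total error for $j$ is at most $C(\kappa^{-1/2}+\delta)l_j^2=O(\delta l_j^2)$. Every $j$ with $|a_j|>\rho\kappa$ is large, and $K\phi_\rho(0)\le2Ke^{-\kappa/8}=o(M)$. Therefore
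$$E\sum\nolimits^*\phi_\rho(Y')=\sum_j\sum_T2\delta T\,(|l_j|-\rho T)_++O(\delta M).\tag{A.11}$$

*Step 2: uniformity for the large part.* Fix $T$ and put $R=\delta T/(2\kappa)$. Let $z$ have coordinates $l_j(x)\mathbb I(|l_j(x)|>R)$, so that $Y'=(\kappa/T)\xi\cdot z$. For every $x$,
$$\sum_j|z_j|^{4/3}\le MR^{-2/3}.$$
Let $G$ be the sum of $(\kappa/T)\xi$ over the draws at this scale. Then $EG_j^2=2\delta\kappa$ and $EG_j^4\le3(2\delta\kappa)^2+2\delta\kappa^3/T^2\le C\kappa^2$.

By (A.7) and Hölder's inequality, the expected supremum over $x$ of the deviation from the mean at this scale is at most
$$4E\|G\|_4\,M^{3/4}R^{-1/2}\le CM\kappa/\sqrt{\delta T}.$$
The sum of these bounds over $T$ is $O_\delta(M\kappa/\sqrt{T_0})=o(M)$. By Markov's inequality, with probability tending to one, (A.11) holds without the expectation for all $x$ and both values of $\rho$.

On this event, (A.8) gives $\sum^*\phi_{1/8}(Y')\le CM$. For $\rho=1$, the inner sum in (A.11) is a left Riemann sum for
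$$\int_{T_0}^\infty2(|l_j|-T)_+\,dT=(|l_j|-T_0)_+^2.$$
The integrand is monotone, and the relevant steps have length at most $\delta|l_j|$, so the error is at most $2\delta l_j^2$. Thus
$$\sum\nolimits^*\phi_1(Y')=\sum_j(|l_j|-T_0)_+^2+O(\delta M).\tag{A.12}$$

*Step 3: the small part.* The terms of $Y''$ have magnitude at most $\delta/2$. From (A.9) and $\cosh t\le1+t^2$ for $|t|\le1$, we get $Ee^{\pm2Y''/\delta}\le e^{\kappa/2}$. Put $U=|Y''|\,\mathbb I(|Y''|>\delta\kappa)$. Then
$$Ee^{U/\delta}\le1+e^{-\kappa}Ee^{2|Y''|/\delta}\le1+2e^{-\kappa/2}.$$
The draws are independent and $2Ke^{-\kappa/2}\le M$, so $P(\sum^*U>3\delta M)\le e^{-2M}$ for each $x$. A union bound over the $2^N\le2^M$ outcomes shows that $\sum^*U\le3\delta M$ for all $x$, with probability tending to one.

We also have
$$|\phi_1(Y)-\phi_1(Y')|\le U+8\delta\,\phi_{1/8}(Y')+\delta\kappa e^{-\kappa/2}.$$
The first term covers the case $|Y''|>\delta\kappa$. Otherwise the difference is at most $\delta\kappa$, and the second term covers $|Y'|>\kappa/4$. In the remaining case both arguments lie in $[-\kappa/2,\kappa/2]$, where $|\phi_1'|\le e^{-\kappa/2}$. Summing over the draws gives $O(\delta M)$, so (A.12) holds with $Y$ in place of $Y'$.

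*Step 4: the norm.* The two units from one draw contribute $\max\{|Y|,\kappa\}\le\phi_1(Y)+\kappa$ to the sum defining $\|\vartheta\|$. Hence $\|\vartheta\|\le CM+\kappa K=O_\delta(\Lambda(M))$. $\square$

**Proof of Theorem 2.** Let $\alpha\le1/2$ be the reciprocal of a positive integer, to be chosen in terms of $\epsilon$.

*Splitting the hidden units.* Let $A$ have rows $(c_j,w_j)$. Its constant $\Gamma$ equals $\|\theta\|\le S/2$, so (A.6) holds with $\sum d_j\le S$ and $\sum e_i\le S$. Put $n_j=\max\{1,\lceil\alpha d_j\rceil\}$, and replace the unit $l_j$ by $n_j$ copies of $l_j/n_j$.

Both $\operatorname{lc}(t)$ and $n_j\operatorname{lc}(t/n_j)$ lie in $[|t|-n_j\log2,\,|t|]$, and $n_j\le2\alpha d_j$ whenever $n_j>1$. The replacement therefore changes $F_\theta$ by at most
$$2\alpha\sum_jd_j\le2\alpha S.\tag{A.13}$$
Taking $z_j=(Ay)_j/n_j$ in (A.6) gives
$$\sum_j\frac{(Ay)_j^2}{n_j}\le\alpha^{-1}\sum_ie_iy_i^2\qquad\text{for all }y\in\mathbb R^{N+1}.$$
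The right side minus the left is a positive semidefinite quadratic form, and hence a sum of $N+1$ squares of linear forms. Setting $y=(1,x)$ turns these into $N+1$ additional affine forms.

The split forms and the additional forms number at most $3S$. The sum of their squares is constant on $\{\pm1\}^N$, and this constant is at most $S/\alpha$. Append zero forms to obtain a list, again written $l_1,\dots,l_M$, of length $M=\lceil3S/\alpha\rceil$.

*Constructing the reciprocal.* Put $\tau=\alpha^2$ and $\delta=\alpha^4$. Choose $T_0=(k_0+\frac12)\tau$ in the range required by Lemma A.4. Give $\theta'$ the visible bias $-b$ and the following hidden units:

- all forms $l_j+k\tau$ with $j\le M$ and $|k|\le k_0$, omitting $k=0$ when $l_j$ is a split form;
- $1/\tau$ copies of each hidden unit of the machine $\vartheta$ from Lemma A.4.

Adding $F_\theta$ restores the omitted terms, up to the error (A.13). At most $4M/T_0^2=o(M)$ indices have $|l_j|>T_0/2$. Lemmas A.3 and A.4 now give, for $S$ large in terms of $\alpha$,
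$$F_\theta+F_{\theta'}=\tau^{-1}\sum_jl_j^2+\mathrm{const}+O(\alpha S+\tau M+\delta M/\tau)=\mathrm{const}+O(\alpha S).$$
For small enough $\alpha$, the defect is at most $\epsilon S$.

The first group has $O_\alpha(MT_0)$ units. Since $\sum_j|l_j|\le M$, it contributes $O_\alpha(MT_0^2)=O_\alpha(M\log M)$ to $\|\theta'\|$. Lemma A.4 bounds the second group, and (2.1) then bounds $L(\theta')$. $\square$

### A.3 The consequences

**Proof of Corollary 1.** For (i), Theorem 2 gives $O(N\log N)$ hidden variables, which is fewer than $m_N$ for large $N$. Add unconnected hidden variables to reach $m_N$. This changes neither the defect nor the joint LREP, and the latter is $O(\Lambda(N))=O(m_N)$. Part (ii) follows from $L(\theta'_N)/(N+m_N)\ge c_0\Lambda(N)/(N+m_N)$. $\square$

**Proof of Corollary 2.** Jensen's inequality gives $E_\nu\log P_\theta\le-N\log2$, so (i) follows from Proposition 1.

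For (ii), let $\mathcal A=\{x:\|\hat x\|_1<\delta N\}$ with $\delta>0$ small. For $x\in\mathcal A$, round each $\hat x_j$ toward zero. The result is an integer vector of $\ell_1$ norm less than $\delta N$, at squared distance less than $\delta N$ from $\hat x$. Two outcomes with the same rounded vector differ in at most $\delta N$ coordinates. Counting integer vectors and Hamming balls gives $|\mathcal A|\le e^{O(\delta\log(1/\delta))N}$. Choose $\delta$ so that $1+|\mathcal A|\le e^{\epsilon N/3}$ for large $N$.

Let $\beta=(2\log2)/\delta$ and $F=F_{\beta\theta^H}$. Then $F\ge0$ everywhere, and $F\ge\beta\|\hat x\|_1-N\log2\ge N\log2$ outside $\mathcal A$. Hence $\sum_xe^{-F(x)}\le e^{\epsilon N/3}$. On the support of $\mu$, (2.2) gives $F\le\epsilon N/3$ for large $N$.

The machine $\beta\theta^H$ has size $O_\epsilon(N)$. Theorem 2 provides $\theta_N$ with $\operatorname{def}(\beta\theta^H,\theta_N)\le\epsilon N/3$ and $L(\theta_N)=O_\epsilon(\Lambda(N))$. Combining the three bounds of size $\epsilon N/3$ proves (ii). $\square$

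**Proof of Proposition 2.** For an affine form $l$, write $|l|_1$ for the sum of its absolute coefficients. Split the units as in the proof of Theorem 2, now with $d_j=|l_j|_1$. The error is at most $2\alpha KN$. There are at most $2KN$ split forms, and they satisfy $|l_j|_1\le1/\alpha$ and $\sum_j|l_j|_1\le KN$.

Apply Lemma A.3 with $\tau=\alpha$ and a fixed $T_0\ge2/\alpha$, so that $e^{-T_0}\le\alpha^2$. The visible bias $-b$ and the units $l_j+k\tau$ with $0<|k|\le k_0$ together contribute
$$-F_\theta+\alpha^{-1}\sum_jl_j^2+\mathrm{const}+O(\alpha KN).$$

It remains to cancel the quadratic, which we do in the usual way with one unit per variable (cf. Reinhart and De les Coves, 2026). With $x_0=1$, write $\alpha^{-1}\sum_jl_j^2=\sum_{i=0}^Nx_iA_i(x)$, where the $A_i$ are affine and $\sum_i|A_i|_1\le KN/\alpha^2$. For $R_i=|A_i|_1+1/\alpha$,
$$\operatorname{lc}(R_ix_i-A_i(x))=R_i-x_iA_i(x)-\log2+O(e^{-2/\alpha}).$$
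Adding these $N+1$ units leaves a defect of $O(\alpha KN)$. The number of units and $|\theta'|_1$ are both $O_{\alpha,K}(N)$. Take $\alpha$ to be a small multiple of $\min\{\epsilon,1\}/K$. $\square$
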